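# Approximating semidefinite packing programs with Laplacian constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix the Laplacian $K$ of a connected $n$-vertex graph with polynomially bounded weights. We show that the semidefinite constraint $L\preceq K$ on a variable Laplacian $L$ is equivalent, up to a polylogarithmic factor, to $n\log^{O(1)}n$ linear packing constraints, which can be found in randomized nearly linear time. We use this to solve mixed packing–covering semidefinite programs whose constraint matrices are Laplacians with polynomially bounded weights. On an input of size $N$, a randomized algorithm returns feasible primal and dual solutions of relative error $\epsilon$ in time $N^{1+o(1)}\epsilon^{-O(1)}$, whatever the width of the program.

## 1 Introduction

This paper studies optimization problems of the form

$$\max\ \langle C,X\rangle\quad\text{s.t.}\quad g(X)\le1,\quad X\succeq0,\tag{1}$$

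where

$$g(X)=\max\Big\{\sum_{i=1}^m w_i\langle A_i,X\rangle:\ w\ge0,\ \sum_{i=1}^m w_iP_i\preceq K\Big\}$$

and all matrices are positive semidefinite. The function $g$ is a packing function in the sense of Iyengar, Phillips and Stein [8]. Write $A(w)=\sum_iw_iA_i$ and $P(w)=\sum_iw_iP_i$. The dual of (1) is the *mixed packing–covering SDP*

$$\min\ \rho\quad\text{s.t.}\quad A(w)\succeq C,\quad P(w)\preceq\rho K,\quad w\ge0.\tag{2}$$

For feasible solutions, $\langle C,X\rangle\le\langle A(w),X\rangle\le\rho\, g(X)\le\rho$.

The algorithm of [8] is guided by the analogy between semidefinite and linear packing. Its iteration count, however, depends on *width* parameters, which can be polynomially large. The linear analogue of (2) has width-independent algorithms [20], and so does (2) when the covering constraint is a single scalar inequality [1]. A width-independent algorithm for all of (2) was claimed in [9], but its analysis contains an error, and [10] lists the problem as a key open question. We give such an algorithm when $A_i$, $P_i$ and $K$ are graph Laplacians with polynomially bounded weights. All the results below assume such weights.

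**(a)** In Section 3 we show that, for graphs, the analogy with linear packing is an equivalence up to polylogarithmic factors. Given a connected Laplacian $K$, we compute in nearly linear time a family of sparse test vectors. Every Laplacian $L$ whose quadratic form is at most that of $K$ on these vectors satisfies $L\preceq O(\log^{11}N)\,K$ (Theorem 1). With polynomially many test vectors, a loss of $\Omega(\log n/\log\log n)$ is unavoidable (Theorem 2).

This is a spectral counterpart of Räcke's theorem [17] that a fixed family of cuts approximately determines the congestion of every demand. Like his proof, ours combines decompositions of a sequence of metrics. Laplacian eigenvalues have been estimated before by multicommodity flows [12] and by capacities of all pairs of vertex sets [15]. We know of no earlier result giving one small family of tests that works for all $L$.

**(b)** Also in Section 3, we show that the polylogarithmic loss costs only running time. Minimizing $\rho$ subject to $P(w)\preceq\rho K$ over any convex set of nonnegative weights reduces, with relative error $\epsilon$, to $(\epsilon^{-1}\log N)^{O(1)}$ problems in which this constraint is replaced by explicit linear ones (Theorem 3). This is width reduction in the spirit of Plotkin, Shmoys and Tardos [16].

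**(c)** In Section 4 we solve the resulting problems. In Section 5 we conclude that (1) and (2) can be solved to relative error $\epsilon$ in randomized time $N^{1+o(1)}\epsilon^{-O(1)}$ (Theorem 5). The objective $C$ need not be a Laplacian, but it must be given in factored form.

**(d)** One special case is to reweight a graph so that it approximates another graph with the least possible relative condition number $\kappa^*$. For fixed $\epsilon$, the algorithm of [10] takes $\tilde O(N(\kappa^*)^2)$ time. Our bound has no factor of $\kappa^*$.

The exponents of $\log N$ and $1/\epsilon$ are large and have not been optimized. The methods of [8] depend much better on $\epsilon$. We do not treat general positive semidefinite constraint matrices.

### 1.1 Notation and preliminaries

Every graph has a distinguished *ground* vertex, and its *Laplacian* is written with that row and column deleted. Thus connected graphs have positive definite Laplacians, nonnegative diagonal matrices are Laplacians, and direct sums of Laplacians are Laplacians. If $L$ has edge weights $c_{uv}$ and $Y$ has a row $y_u$ for each vertex, let

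$$L[Y]=\sum_{uv}c_{uv}\|y_u-y_v\|_2^2 .$$

A missing ground row is taken to be zero, in which case $L[Y]=\langle L,YY^\top\rangle$.

Powers of vectors and inequalities between vectors are coordinatewise. The notation $\tilde O$ hides powers of $\log N$. A positive number is *polynomially bounded* if it lies in $[N^{-O(1)},N^{O(1)}]$. *With high probability* means with probability $1-N^{-c}$, for any chosen constant $c$. Running times count arithmetic operations. We assume that $\epsilon\ge 1/N$ and that $\epsilon$ is below a small absolute constant.

We use three standard tools.

**Fact 1** (Gaussian sketching, as in [11]). *Let $\Gamma$ have $k$ columns and independent $\mathcal N(0,1/k)$ entries. For fixed $Z$, $A\succeq0$ and $\delta\in(0,1)$, we have $\langle A,Z\Gamma\Gamma^\top Z^\top\rangle\in(1\pm\delta)\langle A,ZZ^\top\rangle$, except with probability $2e^{-k\delta^2/8}$.*

**Fact 2** ([13]). *Given a connected Laplacian $L$ with $\tilde O(N)$ edges, one can compute with high probability a square matrix $F$ such that $(1-\delta)L\preceq FF^\top\preceq(1+\delta)L$. Computing $F$, and applying $F$, $F^\top$ or their inverses, takes $\tilde O(N/\delta^2)$ time.*

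We call $F$ a *$\delta$-factor* of $L$.

**Fact 3** (matrix multiplicative weights [2]). *Let $0\preceq G_t\preceq I$, $t=1,\dots,T$, be $d\times d$ matrices, chosen adaptively. Fix a small $\eta>0$ and a sign $\sigma$. Put*

$$R_t=\exp\Big(\frac{\sigma\eta}2\sum_{s<t}G_s\Big),\qquad \chi_t=\frac{\langle G_t,R_t^2\rangle}{\operatorname{Tr}R_t^2}.$$

*If $\sigma=+1$, then $\lambda_{\max}(\sum_t G_t)\le(1+O(\eta))\sum_t\chi_t+\eta^{-1}\ln d$. If $\sigma=-1$, then $\lambda_{\min}(\sum_t G_t)\ge(1-O(\eta))\sum_t\chi_t-\eta^{-1}\ln d$.*

We always replace the exponential in $R_t$ by its Taylor polynomial of degree $O(T+\log(1/\eta))$. This changes each eigenvalue of $R_t$ by a factor $1\pm\eta$, so Fact 3 remains true. A product with $R_t$ then costs $(T/\eta)^{O(1)}$ products with the matrices $G_s$.

## 2 The Laplacian packing SDP

**Definition 1.** The program (1) is a *Laplacian packing SDP of size $N$* if the following hold.

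1. The $A_i$ are Laplacians on one vertex set. The $P_i$ and $K$ are Laplacians on a second, possibly different, vertex set.
2. These graphs have at most $N$ edges in total, and all edge weights are polynomially bounded.
3. $K$ and $\sum_iA_i$ are connected, and every $P_i$ is nonzero.
4. $C=BB^\top\ne0$, where $B$ has $O(N)$ columns and products with $B$ and $B^\top$ take $O(N)$ time.

Several packing or covering constraints, semidefinite or linear, can be combined by taking direct sums.

### 2.1 Instances

**Optimal graph preconditioners.** Take $P_i=A_i$ and $C=K$, and let $B$ be the weighted incidence matrix of $K$. Then (2) asks for the least $\kappa^*$ such that $K\preceq A(w)\preceq\kappa^*K$ for some $w\ge 0$. This is the matrix-dictionary problem of [10] for Laplacians. When the $A_i$ are single edges, it asks for the best Laplacian preconditioner with a prescribed sparsity pattern.

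**Spectrally thin networks.** Let $A_e=P_e$ be the Laplacian of a candidate edge $e$, and let $C$ be the Laplacian of the complete graph. Up to scaling, (2) maximizes algebraic connectivity among the weightings that are spectrally dominated by $K$.

**Unfolding and mixing.** Keep these $A_e$ and $C$, and take $1\times1$ matrices $P_e=d_e$ and $K=1$. Then (1) is maximum variance unfolding with upper bounds $d_e$ on the squared edge lengths [19]. Diagonal $P_e$ and $K$ express degree constraints, and give the problem of maximizing the spectral gap $1-\lambda_2$ of a symmetric Markov chain on a graph; see [4, 14].

## 3 Linear relaxation of the packing constraint

Let $\rho(L)$ be the least $\rho$ with $L\preceq\rho K$. For a family $\Phi$ of nonconstant functions on the vertices, let

$$\tau_\Phi(L)=\max_{\varphi\in\Phi}\frac{L[\varphi]}{K[\varphi]} .$$

The condition $\tau_\Phi(L)\le1$ is a system of linear packing constraints on the edge weights of $L$. Clearly $\tau_\Phi(L)\le\rho(L)$.

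**Theorem 1.** *Let $K$ be a connected Laplacian with $n$ vertices, at most $N$ edges and polynomially bounded weights. In $\tilde O(N)$ time one can compute a family $\Phi$ such that each vertex is in the support of $\tilde O(1)$ of its members. With high probability, simultaneously for all Laplacians $L$ on the same vertices,*

$$\tau_\Phi(L)\le\rho(L)\le\alpha\,\tau_\Phi(L),\qquad\alpha=O(\log^{11}N).$$

We first construct tests from one embedding $Y$ of the vertices. A Laplacian that passes these tests is dominated by a matrix that is not much larger than $K$ on $Y$.

**Lemma 1.** *Let $Y$ have $k=O(\log N)$ columns, with $K[Y]>0$. In $\tilde O(N)$ time one can compute a family $\Phi_Y$, with each vertex in $O(\log^2N)$ supports, and a Laplacian $M$ with $\tilde O(n)$ edges, such that*

1. *$M[Y]\le\beta K[Y]$, where $\beta=O(\log^{10}N)$;*
2. *$L\preceq O(\log N)\,\tau_{\Phi_Y}(L)\,M$ for every Laplacian $L$.*

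*Proof.* Scale $K$ so that its weights lie in $[1,U]$, and scale $Y$ so that $K[Y]=1$. Append a coordinate that takes the distinct values $s_0,2s_0,\dots,ns_0$, where $s_0=1/(n^2\sqrt U)$. Now $K[Y]\le2$, and all pairwise distances lie in $[s_0,n]$. Distances in this proof are in the $\ell_\infty$ norm. It suffices to prove the lemma for the enlarged $Y$.

*Construction.* Put

$$q=k+2,\qquad s_j=(4q)^js_0,\qquad d_j=\frac{s_j}{2q},$$

so that $d_{j+1}=2s_j$. Let $J=O(\log N)$ be the least index with $s_{J-1}>n$. At each level $j=0,\dots,J$, take $q$ grids of half-open cubes of side $s_j$, shifted by $2id_j\mathbf 1$ for $i=0,\dots,q-1$. These are the shifted grids of Chan [6].

A coordinate of $y_u$ is at distance less than $d_j$ from a cube boundary in at most one of the $q$ grids. There are only $q-1$ coordinates. Hence some level-$j$ cube, which we call $Q_j(u)$, contains the open ball of radius $d_j$ about $y_u$.

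For every cube $Q$ that contains a vertex, choose one such vertex $c(Q)$ and define

$$\varphi_Q(u)=\min\{1,\ \operatorname{dist}(y_u,Q^c)/d_j\},$$

where $j$ is the level of $Q$. Let $\Phi_Y$ consist of the nonconstant functions $\varphi_Q$.

Let $S_Q$ be the unit-weight Laplacian of the star that joins $c(Q)$ to $c(Q')$ for each cube $Q'$ of level $j+1$ or $j+2$ containing $c(Q)$. This star has at most $2q$ edges. Set

$$M=\sum_QK[\varphi_Q]\,S_Q .$$

Each vertex lies in $q$ cubes per level, which gives the bounds on size and time.

*Proof of 1.* At level $j$, each $\varphi_Q$ is $(1/d_j)$-Lipschitz, and an edge has its endpoints in at most $2q$ cubes. So $\sum_QK[\varphi_Q]\le4q/d_j^2$, where the sum is over this level. Also $S_Q[Y]\le2q\cdot q\,s_{j+2}^2$, and $s_{j+2}/d_j=32q^3$. Summing over the levels gives $M[Y]=O(Jq^9)$.

*Proof of 2.* Fix vertices $u\ne v$. Choose $j\le J-2$ with $s_j\le\|y_u-y_v\|_\infty<s_{j+1}$, and consider the walk

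$$c(Q_0(u)),\dots,c(Q_j(u)),\quad c(Q_{j+2}(u)),\quad c(Q_j(v)),\dots,c(Q_0(v)).$$

A level-$0$ cube contains only one vertex, so the walk runs from $u$ to $v$.

For $i<j$, the vertex $c(Q_i(u))$ is within $s_i<d_{i+1}$ of $u$, so it lies in $Q_{i+1}(u)$. The same holds with $v$ in place of $u$. Both $c(Q_j(u))$ and $c(Q_j(v))$ are within $s_j+s_{j+1}<d_{j+2}$ of $u$, so they lie in $Q_{j+2}(u)$. The walk therefore consists of one edge of $S_Q$ for each of the cubes $Q=Q_i(u)$ and $Q=Q_i(v)$, $0\le i\le j$.

None of these cubes contains both $u$ and $v$. So they are distinct, and each has $|\varphi_Q(u)-\varphi_Q(v)|=1$. Applying Cauchy–Schwarz along the walk, as in support theory [3], we get for every vector $x$

$$(x_u-x_v)^2\le2J\sum_Q\big(\varphi_Q(u)-\varphi_Q(v)\big)^2S_Q[x].$$

Multiply by the weight of $uv$ in $L$ and sum over all pairs. This gives

$$L[x]\le2J\sum_QL[\varphi_Q]\,S_Q[x]\le2J\,\tau_{\Phi_Y}(L)\,M[x].\qquad\square$$

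The matrix $M$ may be much larger than $K$ in directions that $Y$ does not see, so averaging such matrices could take many rounds. We average inverses instead. The matrix $(K+M)^{-1}$ is always at most $K^{-1}$.

*Proof of Theorem 1.* Let $F$ be a $\frac12$-factor of $K$. Apply Fact 3 with $\sigma=-1$ and a small constant $\eta$.

In round $t$, put $Y_t=F^{-\top}R_t$. Apply Lemma 1 to $Y_t\Gamma$, where $\Gamma$ is a fresh Gaussian matrix with $O(\log N)$ columns, and call the output $\Phi_t,M_t$. By Fact 1, with high probability $\Gamma$ preserves all squared pairwise Euclidean distances within a factor $1\pm\frac12$. Hence $M_t[Y_t]\le3\beta K[Y_t]$.

Let $F_t$ be a $\frac12$-factor of $K+M_t$, and set

$$G_t=\tfrac13F^\top(F_tF_t^\top)^{-1}F .$$

Since $F_tF_t^\top\succeq K/2\succeq FF^\top/3$, we have $0\prec G_t\preceq I$. Moreover,

$$\langle G_t^{-1},R_t^2\rangle\le\tfrac92(K+M_t)[Y_t]\le\tfrac92(1+3\beta)K[Y_t]\le9(1+3\beta)\operatorname{Tr}R_t^2 .$$

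By Jensen's inequality, $\chi_t\ge1/(9+27\beta)$. After $T=O(\beta\log N)$ rounds, Fact 3 gives $\frac1T\sum_tG_t\succeq\Omega(1/\beta)I$. Therefore

$$\frac1T\sum_t(K+M_t)^{-1}\succeq\Omega(1/\beta)\,K^{-1}.\tag{3}$$

Let $\Phi=\bigcup_t\Phi_t$, and let $L$ be any Laplacian. By Lemma 1, $L\preceq a(K+M_t)$ for every $t$, where $a=O(\log N)\tau_\Phi(L)$. Equivalently,

$$L^{1/2}(K+M_t)^{-1}L^{1/2}\preceq aI .$$

Averaging over $t$ and using (3) gives $L^{1/2}K^{-1}L^{1/2}\preceq O(a\beta)I$, that is, $\rho(L)=O(a\beta)$. Each of the $\tilde O(1)$ rounds takes $\tilde O(N)$ time. $\square$

The factor $\alpha$ cannot be made constant. The next theorem is proved in Appendix A.

**Theorem 2.** *For infinitely many $n$ there is an $n$-vertex tree, with Laplacian $K$ and weights in $[n^{-1/2},1]$, that has the following property. For every family $\Phi$ of at most $r$ test vectors, $r\ge16$, some nonzero Laplacian $L$ satisfies*

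$$\rho(L)\ge\Omega\Big(\frac{\log n}{\log\log r}\Big)\,\tau_\Phi(L).$$

We now return to (2) and write $\rho(w)$ for $\rho(P(w))$. A nonnegative matrix $H$ is a *linear relaxation* if

$$\|Hw\|_\infty\le\rho(w)\le\alpha\|Hw\|_\infty\qquad\text{for all }w\ge0.\tag{4}$$

**Theorem 3.** *Let $P_i$ and $K$ be as in Definition 1, and let $\mathcal W\subseteq\mathbb R^m_+\setminus\{0\}$ be closed and convex. There is a randomized algorithm that adaptively produces $T=\tilde O(\epsilon^{-2})$ matrices $H_t$, each with $\tilde O(N)$ nonzeros, in total time $\tilde O(N)\epsilon^{-O(1)}$. Suppose each $H_t$ is answered by a point $w_t\in\mathcal W$ that minimizes $\|H_tw\|_\infty$ over $\mathcal W$ within a factor $2$. Then, with high probability, every $H_t$ is a linear relaxation, and $\bar w=\frac1T\sum_tw_t$ satisfies*

$$\rho(\bar w)\le(1+O(\epsilon))\max_t\|H_tw_t\|_\infty .$$

*Proof.* Let $H_0$ have entries $P_i[\varphi]/K[\varphi]$, with a row for each $\varphi$ in the family of Theorem 1. It is a linear relaxation. It has $\tilde O(N)$ nonzeros because each edge meets $\tilde O(1)$ supports.

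Let $F$ be an $\epsilon$-factor of $K$, and put $\hat P(w)=F^{-1}P(w)F^{-\top}$. Then $\lambda_{\max}(\hat P(w))=(1\pm O(\epsilon))\rho(w)$. Apply Fact 3 with $\sigma=+1$ and $\eta=\epsilon$. In round $t$, form $H_t$ by adding to $H_0$ the row $h_t$ with entries

$$h_{ti}=(1-5\epsilon)\,\frac{P_i[F^{-\top}R_t\Gamma]}{\|R_t\Gamma\|_F^2},$$

where $\Gamma$ is fresh and has $O(\epsilon^{-2}\log N)$ columns. By Fact 1, with high probability,

$$(1-O(\epsilon))\frac{\langle\hat P(w),R_t^2\rangle}{\operatorname{Tr}R_t^2}\le h_t^\top w\le\rho(w)\qquad\text{for all }w\ge0.$$

So $H_t$ is a linear relaxation.

Put $\Lambda=4\alpha^2\|H_1w_1\|_\infty$. By (4),

$$\lambda_{\max}(\hat P(w_t))\le2\alpha\|H_tw_t\|_\infty\le4\alpha\|H_tw_1\|_\infty\le4\alpha\rho(w_1)\le\Lambda .$$

We may therefore take $G_t=\hat P(w_t)/\Lambda$. Fact 3 gives

$$\rho(\bar w)\le(1+O(\epsilon))\max_th_t^\top w_t+O\Big(\frac{\Lambda\log N}{\epsilon T}\Big).$$

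Choose $T=\lceil\alpha^2\epsilon^{-2}\log N\rceil$. $\square$

## 4 Solving the relaxed problem

In this section $H\ge0$ is an explicit matrix with $\tilde O(N)$ nonzeros and polynomially bounded column maxima. Let $\mathcal Q=\{w\ge0:Hw\le\mathbf 1\}$.

**Theorem 4.** *Let $A_i$ and $C$ be as in Definition 1. In time $N^{1+o(1)}\epsilon^{-O(1)}$ one can compute, with high probability, a vector $w\ge0$ and a matrix $U$ with $(\epsilon^{-1}\log N)^{O(1)}$ columns such that*

$$A(w)\succeq C,\qquad\max_{w'\in\mathcal Q}A(w')[U]\le1,\qquad\|Hw\|_\infty\le(1+O(\epsilon))\langle C,UU^\top\rangle .$$

Rescale the variables so that each column of $H$ has maximum $1$. We replace $\mathcal Q$ by the slightly curved convex set

$$\mathcal V=\{v\ge0:Hv^{1+\theta}\le\mathbf 1\},\qquad\theta=\frac{\epsilon}{\ln(N/\epsilon)} .$$

Since $m\le N$ and $t\le e^\epsilon t^{1+\theta}+\epsilon/N$ for $t\in[0,1]$,

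$$\tfrac1N\mathbf 1\in\mathcal Q\subseteq\mathcal V\subseteq[0,1]^m\cap(1+O(\epsilon))\mathcal Q .\tag{5}$$

We optimize over $\mathcal V$ first for one demand vector, then for a trace objective, and finally for the largest eigenvalue.

### 4.1 One demand vector

We combine multiplicative increments, as in Young [20], with updates of a flow along minimum-ratio cycles, as in [5]. Two results are used as black boxes. Below, $\ell\Delta$ denotes the coordinatewise product.

**Fact 4** (dynamic minimum-ratio cycles [7]). *There are $\kappa=N^{-o(1)}\le1$ and a deterministic data structure for an $N$-edge graph with polynomially bounded lengths $\ell_e$, gradients $|\gamma_e|\le\ell_e$, and a flow $f$. It has polynomially bounded parameters $\delta,\beta,\zeta$ and supports the following operations.*

- *Refresh $e$: read $f_e$ and assign new values to $\ell_e$ and $\gamma_e$.*
- *Cycle step: either certify that $\gamma^\top\Delta\ge-\delta\|\ell\Delta\|_1$ for all circulations $\Delta$, or add to $f$ a circulation $\Delta$ with $\gamma^\top\Delta=-\beta$ and $\|\ell\Delta\|_1\le\beta/(\kappa\delta)$.*

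*After a cycle step it reports a set of edges to be refreshed. This set includes every $e$ whose flow has changed by more than $\zeta/\ell_e$ since it was last refreshed. Any $t$ cycle steps and $t'$ further refreshes take total time $N^{o(1)}\big(N+t'+t+t\beta/(\delta\zeta)\big)$.*

**Fact 5** (undirected transshipment [18]). *Given polynomially bounded lengths $\ell$ on $N$ edges and a demand $s$, one can compute with high probability, in time $N^{1+o(1)}\delta^{-2}$, potentials $x$ such that $|x_u-x_v|\le\ell_{uv}$ on every edge and $s^\top x\ge(1-\delta)\min\{\|\ell f\|_1:f\text{ routes }s\}$.*

The ground vertex absorbs any imbalance of a demand.

**Lemma 2.** *Given $s\ne0$ and a small $\delta\ge N^{-O(1)}$, in time $N^{1+o(1)}\delta^{-O(1)}$ one can compute, with high probability, $v\in\mathcal V$ and $x$ such that*

$$\max_{v'\in\mathcal V}A(v')[x]\le1,\qquad s^\top A(v)^{-1}s\le(1+O(\delta))(s^\top x)^2 .$$

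*Proof.* Enlarge $N$ so that it also bounds the number of nonzeros of $H$. Treat the edge sets $\mathcal E_i$ of the different $A_i$ as disjoint, allowing parallel edges. An edge $e\in\mathcal E_i$ has conductance $c_e(v)$, equal to $v_i$ times its weight in $A_i$. We maintain $v>0$ and a flow $f$ that routes $s$. By Thomson's principle, the energy

$$E=\sum_ef_e^2/c_e(v)$$

is at least $s^\top A(v)^{-1}s$.

Put $p=\lceil\delta^{-1}\ln N\rceil$ and $b=p(1+\theta)$, and define

$$\Pi(v)=\sum_j(Hv^{1+\theta})_j^p,\qquad\Psi=\Pi^{1/b}.$$

The function $\Psi$ is convex, increasing and homogeneous of degree one. It satisfies $\Psi(v)\ge\|v\|_\infty$ and $\{\Psi\le1\}\subseteq\mathcal V\subseteq\{\Psi\le e^\delta\}$.

We decrease $E\Psi$, which is unchanged when $v$ is scaled and is never less than $s^\top A(\mathbf 1)^{-1}s$. Start with $v=\mathbf 1$ and the flow on a spanning tree. Then $E\Psi$ is within a factor $N^{O(1)}$ of this lower bound. Let $\omega=\delta^2/b$. Every phase except the last will multiply $E\Psi$ by at most $e^{-0.8\omega}$, so there are $O(\omega^{-1}\log N)$ phases.

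*A phase.* Scale $v$ so that $\Psi(v)=1$, and raise each coordinate to at least $\omega/(30N)$. This multiplies $E\Psi$ by at most $1+\omega/10$. Rescale $v$, and scale $s$ and $f$ together, so that $\Psi=E=1$.

Put $\eta=\delta/b$ and $\nu=\omega/(c_0N\ln N)$, where $c_0$ is a large constant. Let $\bar f_e$ be the flow on $e$ at its last refresh. Start the data structure of Fact 4 with

$$\gamma_e=\frac{\bar f_e}{c_e},\qquad\ell_e=\sqrt{\gamma_e^2+\frac{\nu}{c_e}},\qquad\beta=\frac{\kappa^2\delta^2\nu}2,\qquad\zeta=\xi\nu,\quad\text{where }\xi=\frac{\kappa\delta}4 .$$

Because $c_e\ell_e^2\ge\nu$, refreshing the reported edges maintains

$$|f_e/c_e-\gamma_e|\le\xi\ell_e .\tag{6}$$

Define the benefit and the price of variable $i$ by

$$a_i=\sum_{e\in\mathcal E_i}c_e\ell_e^2,\qquad\pi_i=\frac{v_i}b\frac{\partial\Pi}{\partial v_i}=v_i^{1+\theta}\sum_jH_{ji}(Hv^{1+\theta})_j^{p-1}.$$

Rounding each $(Hv^{1+\theta})_j$ up to a power of $1+\eta/2$ gives an estimate $\bar\pi_i\in[\pi_i,(1+\delta)\pi_i]$. The phase runs the procedure of Figure 1.

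> **while** $\Pi(v)<1+\delta$ **do**
>
> - **if** $a_i\ge(1+8\delta)\bar\pi_i$ for some $i$, set $v_i\leftarrow(1+\eta)v_i$ and refresh all edges of $\mathcal E_i$;
> - **else** request a cycle step. If it returns a certificate, *stall* and end the phase. Otherwise refresh the reported edges.

*Figure 1: One phase.*

*Cycle steps.* By (6) and $1/c_e\le\ell_e^2/\nu$, a cycle step changes $E$ by at most

$$-2\beta+2\xi\|\ell\Delta\|_1+\|\ell\Delta\|_1^2/\nu\le-\beta .$$

No step increases $E$, so a phase has at most $1/\beta$ cycle steps.

*Weight steps.* Let $E_i$ be the energy on $\mathcal E_i$. By (6) and the triangle inequality in $\ell_2$,

$$E_i+\nu|\mathcal E_i|\ge(1-\xi)^2a_i\ge(1-\delta)a_i .$$

A step on $i$ lowers $E$ by $\eta E_i/(1+\eta)$. It raises $\Pi/b$ by at most $\eta(1+\eta)^b\pi_i\le\eta e^\delta\pi_i$. Since $(1-\delta)(1+8\delta)\ge(1+\delta)^2e^\delta$, the quantity $E+(1+\delta)\Pi/b$ rises by at most $\eta\nu|\mathcal E_i|$.

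Throughout the phase $v_i\le\Psi\le2$, so there are $O(\eta^{-1}\log N)$ steps on each $i$. For large $c_0$, the total rise is at most $\omega/10$. Writing $t=(\Pi-1)/b$, we therefore have at all times

$$E\le1+\omega/10-(1+\delta)t,\qquad\Psi\le e^t .$$

If the phase ends with $\Pi\ge1+\delta$, then $E\Psi\le e^{\omega/10-\delta t}\le e^{-0.9\omega}$. If it stalls with $E\le1-\delta$, then $E\Psi\le(1-\delta)e^{\delta/b}\le e^{-0.9\omega}$. In either case we start a new phase.

*The last phase.* Suppose the phase stalls with $E>1-\delta$. No weight step is available, so for every $v'\in\mathcal V$,

$$\sum_ec_e(v')\ell_e^2=\sum_i\frac{v_i'}{v_i}a_i\le(1+O(\delta))\,\Psi(v)^{b-1}\,\nabla\Psi(v)^\top v'\le1+O(\delta).\tag{7}$$

The last step uses $\Psi(v)^{b-1}\le1+\delta$ and $\nabla\Psi(v)^\top v'\le\Psi(v')\le e^\delta$.

Taking $v'=v/\Psi(v)$ in (7) and using Cauchy–Schwarz gives $\|\ell f\|_1\le2$. Let $f'$ be any flow that routes $s$. Apply the certificate to $f'-f$, and use $|\gamma|\le\ell$ and (6):

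$$(1+\delta)\|\ell f'\|_1\ge\gamma^\top f-\delta\|\ell f\|_1\ge E-(\delta+\xi)\|\ell f\|_1\ge1-O(\delta).$$

Fact 5 now gives $x$ with $s^\top x\ge1-O(\delta)$. By (7), $A(v')[x]\le1+O(\delta)$ for all $v'\in\mathcal V$. The point $v/\Psi(v)$ lies in $\mathcal V$, and for it the flow $f$ has energy $E\Psi\le1+\delta$. Return this point and $(1-O(\delta))x$.

*Running time.* Within a phase $v$ only grows, and by a polynomial factor. So each rounded row sum changes $O(\eta^{-1}\log N)$ times. Maintaining all $a_i$ and $\bar\pi_i$ therefore costs $\tilde O(N/\eta)$, plus a constant per refresh. By Fact 4 and the step counts above, a phase takes $N^{1+o(1)}\delta^{-O(1)}$ time. $\square$

### 4.2 A trace objective

Let $Z\neq0$ be a matrix that we can multiply by vectors. For $u>0$ and $\mu>0$, define

$$\mathcal T(y)=\langle A(y)^{-1},ZZ^\top\rangle,\qquad\Lambda(u,\mu)=\min_{v\in\mathcal V}\mathcal T(u+\mu v).$$

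To use Lemma 2 we replace $Z$ by a Gaussian sketch. The weights found then depend on the sketch, so Fact 1 does not show that they are good for $Z$. The next lemma shows that they can be repaired with a small additional budget.

**Lemma 3.** *Let $\mu$ and the entries of $u$ be polynomially bounded, and let $\delta\ge N^{-O(1)}$ be small. Let $D=Z\Gamma$, where $\Gamma$ is Gaussian with $k=O(\delta^{-2}\log N)$ columns. Given $D$, in time $N^{1+o(1)}\delta^{-O(1)}$ one can compute $v\in\mathcal V$ and $U$ such that, with high probability,*

1. *$A(u+\mu v')[U]\le1$ for all $v'\in\mathcal V$;*
2. *$\Lambda(u,\mu)\le(1+O(\delta))\langle D,U\rangle^2$;*
3. *$\Lambda(u+\mu v,\ \epsilon\mu)\le\big(1+O(\delta\theta^{-1}\epsilon^{-2})\big)\Lambda(u,\mu)$.*

*Proof.* Put $\hat{\mathcal T}(y)=\langle A(y)^{-1},DD^\top\rangle$. Apply Lemma 2 to the direct sum of $k$ copies of the graph, with the columns of $D$ as the demand. Variable $i$ has the matrix $\mu A_i$ in each copy. An extra variable $v_0$, constrained only by $v_0\le1$, has the matrix $A(u)$ in each copy. After raising $v_0$ to $1$, we obtain $v$ and $U$ that satisfy part 1 and

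$$\hat{\mathcal T}(u+\mu v)\le(1+O(\delta))\langle D,U\rangle^2\le(1+O(\delta))\min_{v'\in\mathcal V}\hat{\mathcal T}(u+\mu v').\tag{8}$$

The second inequality follows from part 1 and Cauchy–Schwarz.

Let $v^*$ attain $\Lambda=\Lambda(u,\mu)$. Put

$$y=u+\mu v,\qquad y^*=u+\mu v^*,\qquad Y=A(y^*)^{-1}Z,\qquad z_i=A_i[Y].$$

Then $z=-\nabla\mathcal T(y^*)$ and $z^\top y^*=\Lambda$. By optimality, $v^*$ maximizes $z^\top v'$ over $v'\in\mathcal V$.

The matrix $Y$ does not depend on $\Gamma$. So with high probability $A_i[Y\Gamma]\in(1\pm\delta)z_i$ for all $i$, and then

$$\hat{\mathcal T}(y^*)=\langle D,Y\Gamma\rangle=A(y^*)[Y\Gamma]\in(1\pm\delta)\Lambda .$$

It follows that

$$\hat{\mathcal T}(y)\ge2\langle D,Y\Gamma\rangle-A(y)[Y\Gamma]\ge2(1-\delta)\Lambda-(1+\delta)z^\top y .$$

Together with (8) and $z^\top y\le\Lambda$, this proves part 2. It also gives

$$\mu\,z^\top(v^*-v)=\Lambda-z^\top y=O(\delta)\Lambda .\tag{9}$$

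We next use the curvature of $\mathcal V$. Let $r=1+\theta$. For $|t|\le1$, the binomial series gives

$$\tfrac12\big((1+t)^r+(1-t)^r\big)\ge1+r\theta t^2/2\ge(1+\theta t^2/3)^r .$$

The vector $\big(\frac12(v^r+(v^*)^r)\big)^{1/r}$ lies in $\mathcal V$. By the last inequality, its $i$th coordinate is at least

$$\frac{v_i+v_i^*}2+\frac{\theta(v_i^*-v_i)^2}{6(v_i^*+v_i)} .$$

Its inner product with $z$ is at most $z^\top v^*$. Hence (9) gives

$$\mu\sum_iz_i\frac{(v_i^*-v_i)^2}{v_i^*+v_i}=O(\delta/\theta)\Lambda .\tag{10}$$

Finally, let $y'=y+\epsilon\mu v^*$, so that $\Lambda(y,\epsilon\mu)\le\mathcal T(y')$. For any matrix $Y'$,

$$2\langle Z,Y'\rangle=2\sum_iy_i^*\langle A_iY,Y'\rangle\le\sum_iz_i\frac{(y_i^*)^2}{y_i'}+A(y')[Y'].$$

Taking $Y'=A(y')^{-1}Z$ gives

$$\mathcal T(y')-\Lambda\le\sum_iz_i\frac{y_i^*}{y_i'}(y_i^*-y_i').$$

A term is positive only if $v_i^*-v_i>\epsilon v_i^*$. Since $y_i'\ge\epsilon y_i^*$, such a term is at most

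$$\frac{\mu z_i(v_i^*-v_i)}{\epsilon}\le\frac{2\mu z_i}{\epsilon^2}\cdot\frac{(v_i^*-v_i)^2}{v_i^*+v_i}.$$

Part 3 now follows from (10). $\square$

The repair is a problem of the same form, with a budget that is smaller by a factor $\epsilon$. We iterate until the budget is negligible.

**Lemma 4.** *Let $\bar v\in\mathcal V$, and let $R$ be symmetric and invertible. In time $N^{1+o(1)}\epsilon^{-O(1)}$, plus $(\epsilon^{-1}\log N)^{O(1)}$ products with $R$, one can compute $y\in(1+O(\epsilon))\mathcal V$ and $U$ such that, with high probability, $y>\epsilon\bar v$, $\max_{v'\in\mathcal V}A(v')[U]\le1$, and*

$$\frac{\langle B^\top A(y)^{-1}B,R^2\rangle}{\operatorname{Tr}R^2}\le(1+O(\epsilon))\langle C,UU^\top\rangle .$$

*Proof.* Let $Z=BR$. Choose $J=O(\log N)$ least with $\epsilon^J\le\epsilon/N$, and let $\delta=\theta\epsilon^3/J$. Start from $u_0=\epsilon\bar v+\frac\epsilon N\mathbf 1$. For $j=0,\dots,J-1$, apply Lemma 3 to $(u_j,\epsilon^j)$ with a fresh $\Gamma_j$, obtaining $v_j$ and $U_j$, and set $u_{j+1}=u_j+\epsilon^jv_j$. Return $y=u_J+\frac\epsilon N\mathbf 1$ and $U=U_0$.

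By (5) and convexity, $y\in(1+O(\epsilon))\mathcal V$. Also $y\ge u_J+\epsilon^Jv'$ for every $v'\in\mathcal V$. So parts 3 and 2 of Lemma 3 give

$$\mathcal T(y)\le\Lambda(u_J,\epsilon^J)\le(1+O(\epsilon))\Lambda(u_0,1)\le(1+O(\epsilon))\langle BR\Gamma_0,U\rangle^2 .$$

By Cauchy–Schwarz, $\langle BR\Gamma_0,U\rangle^2\le\|R\Gamma_0\|_F^2\langle C,UU^\top\rangle$. By Fact 1, $\|R\Gamma_0\|_F^2\le(1+\delta)\operatorname{Tr}R^2$. The bound on $A(v')[U]$ follows from part 1 of Lemma 3 with $\mu=1$. $\square$

### 4.3 The eigenvalue objective

As in the homotopy method of [10], we work in stages. The solution from one stage bounds the width in the next.

*Proof of Theorem 4.* Let $\lambda(v)=\lambda_{\max}(B^\top A(v)^{-1}B)$. This is the least $\lambda$ with $C\preceq\lambda A(v)$. Fact 2 and the power method estimate it within a factor $1+\epsilon$, with high probability, in time $\tilde O(N)\epsilon^{-O(1)}$.

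Start with $\bar v=\frac1N\mathbf 1$. A stage first finds $\bar\lambda\in[\lambda(\bar v),2\lambda(\bar v)]$. It then applies Fact 3 with $\sigma=+1$, $\eta=\epsilon$ and $T=O(\epsilon^{-3}\log N)$. In round $t$, apply Lemma 4 to $\bar v$ and $R_t$ to obtain $y_t$ and $U_t$. Let $F_t$ be an $\epsilon$-factor of $A(y_t)$, and set

$$G_t=\frac{\epsilon}{2\bar\lambda}B^\top(F_tF_t^\top)^{-1}B .$$

Since $y_t\ge\epsilon\bar v$, we have $G_t\preceq I$. The stage returns the average $\bar v'$ of the $y_t$, divided by $1+O(\epsilon)$ so that it lies in $\mathcal V$.

Among the matrices $U_t$ of all stages, let $U$ maximize $\langle C,UU^\top\rangle$, and call this value $\hat\lambda$. Fact 3 and the operator convexity of the inverse give

$$\lambda(\bar v')\le(1+O(\epsilon))\hat\lambda+O\Big(\frac{\bar\lambda\log N}{\epsilon^2T}\Big)\le(1+O(\epsilon))\hat\lambda+\epsilon\lambda(\bar v).$$

By (5), $\lambda(\frac1N\mathbf 1)\le N\lambda(v)$ for every positive $v\in\mathcal V$. So after $O(\log N)$ stages, $\lambda(\bar v)\le(1+O(\epsilon))\hat\lambda$.

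Find $\tilde\lambda\in[\lambda(\bar v),(1+\epsilon)\lambda(\bar v)]$, and return $w=\tilde\lambda\bar v$ together with $U$. Then $A(w)\succeq C$. The other two claims follow from (5) and Lemma 4. There are $(\epsilon^{-1}\log N)^{O(1)}$ calls to Lemma 4 in all. $\square$

## 5 Complexity results

**Theorem 5.** *Consider a Laplacian packing SDP of size $N$, as in Definition 1, and let $1/N\le\epsilon\le1$. A randomized algorithm computes, in time $N^{1+o(1)}\epsilon^{-O(1)}$ and with high probability, a feasible solution $X=UU^\top$ of (1) and a feasible solution $(w,\rho)$ of (2) such that*

$$\langle C,X\rangle\le\rho\le(1+\epsilon)\langle C,X\rangle .$$

*The matrix $U$ has $(\epsilon^{-1}\log N)^{O(1)}$ columns.*

*Proof.* Apply Theorem 3 with $\mathcal W=\{w\ge0:A(w)\succeq C\}$. By (4), the maximum of column $i$ of $H_t$ lies between $\rho(P_i)/\alpha$ and $\rho(P_i)$, so it is polynomially bounded. We can therefore answer $H_t$ using Theorem 4, which returns $w_t$ and $X_t=U_tU_t^\top$.

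Every $w\in\mathcal W$ satisfies

$$\langle C,X_t\rangle\le\langle A(w),X_t\rangle\le\|H_tw\|_\infty .$$

Hence $w_t$ is within a factor $1+O(\epsilon)$ of optimal for $H_t$, as Theorem 3 requires.

If $w\ge0$ and $P(w)\preceq K$, then $H_tw\le\mathbf 1$ by (4). Thus $g(X_t)\le1$, and every $X_t$ is feasible for (1). The average $\bar w$ lies in $\mathcal W$, and Theorems 3 and 4 give

$$\rho(\bar w)\le(1+O(\epsilon))\max_t\langle C,X_t\rangle .$$

Return $\bar w$, the right-hand side as $\rho$, and the best $X_t$. Dividing $\epsilon$ by a suitable constant at the outset completes the proof. $\square$

Each instance of Section 2.1 with polynomially bounded data can thus be solved within this time. For preconditioning, the optimal value $\kappa^*$ may be polynomial in $N$, so the factor $(\kappa^*)^2$ in [10, Theorem 7] can dominate the running time. Theorem 5 removes it for Laplacians.

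**Corollary 1.** *Let $K,A_1,\dots,A_m$ be nonzero Laplacians with $N$ edges in total and polynomially bounded weights, where $K$ and $\sum_iA_i$ are connected. For $1/N\le\epsilon\le1$, weights $w\ge0$ with*

$$K\preceq A(w)\preceq(1+\epsilon)\kappa^*K$$

*can be computed with high probability in time $N^{1+o(1)}\epsilon^{-O(1)}$.*

Theorem 1 also has a direct dynamic consequence. Changing one edge of $L$ affects $\tilde O(1)$ of the ratios $L[\varphi]/K[\varphi]$, and their maximum can be kept in a heap. The guarantee holds for all $L$ at once, so the updates may depend on earlier answers.

**Corollary 2.** *Let $K$ be as in Theorem 1, and let $L$ be initially zero. After $\tilde O(N)$ randomized preprocessing, which succeeds with high probability, an $O(\log^{11}N)$-approximation of $\lambda_{\max}(K^{-1}L)$ can be maintained under arbitrary changes to the edge weights of $L$. Each change takes $\tilde O(1)$ worst-case time, even against an adaptive adversary.*

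## A Proof of Theorem 2

Take the complete $4$-ary tree of depth $h=\Theta(\log n)$, grounded at the root. Give weight $2^{-i}$ to the edges of level $i=1,\dots,h$.

Choose a random subtree $\mathcal S$ as follows. Keep the root, and at each kept internal vertex independently keep a uniformly random pair of its children. Let $L$ join each of the $2^h$ leaves of $\mathcal S$ to the root by an edge of weight $2^{-h}$.

Consider the function that increases by $1$ along each edge of $\mathcal S$ and is constant along all other edges. It has $K$-energy $h$ and $L$-energy $h^2$. So $\rho(L)\ge h$ for every $\mathcal S$.

Now fix $\varphi$ with $K[\varphi]=1$. Write the absolute increment of $\varphi$ along a level-$i$ edge $e$ as $2^{i/2}a_e$, so that $\sum_ea_e^2=1$. Let $\mathcal D_s(e)$ be the set of edges $s$ levels below $e$, with $\mathcal D_0(e)=\{e\}$. A fraction $2^{-i}$ of the leaves of $\mathcal S$ lie below each of its level-$i$ edges. Expanding the squares in $L[\varphi]$ therefore gives

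$$L[\varphi]\le2\sum_{s\ge0}\sum_ea_eb_{e,s}Y_{e,s},$$

where

$$b_{e,s}^2=\sum_{e'\in\mathcal D_s(e)}a_{e'}^2,\qquad Y_{e,s}=\frac{2^{-s/2}}{b_{e,s}}\sum_{e'\in\mathcal D_s(e)\cap\mathcal S}a_{e'} .$$

Terms with $b_{e,s}=0$ are omitted. By Cauchy–Schwarz, $Y_{e,s}\le1$, and $\sum_ea_eb_{e,s}\le1$ for each $s$.

Fix $e$ and $s$, and condition on $\mathcal S$ down to $t=\lfloor s/2\rfloor$ levels below $e$. Then $Y_{e,s}$ is a sum of at most $2^t$ independent terms, one for each surviving branch $j$. Let $\sigma_j^2$ be the fraction of $b_{e,s}^2$ that lies in branch $j$. By Cauchy–Schwarz, the $j$th term lies in $[0,2^{-t/2}\sigma_j]$ and has mean at most $2^{-s/2}\sigma_j$. Since $\sum_j\sigma_j^2\le1$, the means sum to at most $2^{-s/4}$.

Hoeffding's inequality now gives $\|Y_{e,s}\|_q=O(\sqrt q\,2^{-s/4})$ for $q\ge2$, where $\|\cdot\|_q$ is the $L^q$ norm of a random variable. By the triangle inequality,

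$$\big\|L[\varphi]\big\|_q\le2\sum_{s\ge0}\min\{1,\ O(\sqrt q\,2^{-s/4})\}=O(\log q).$$

Take $q=1+\ln r$. By Markov's inequality, $L[\varphi]$ exceeds three times this bound with probability less than $1/r$. A union bound over $\Phi$ gives a subtree $\mathcal S$ with $\tau_\Phi(L)=O(\log\log r)$, while $\rho(L)\ge h$. $\square$
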